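\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\uK}{\underline{K}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\emph{\textbf{Step #1.} #2}}

\begin{document}

\title[Fifth-order KP equation observed on a small open set]{Long-time unique continuation from any open set for the periodic fifth-order KP equation, and large-data stabilization in the KP-II case}
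\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nonlinear fifth-order Kadomtsev--Petviashvili equation on a two-dimensional torus, with zero mean in $x$. We prove that a solution which vanishes on a nonempty open set for all positive times is zero. This holds for $L^2$ solutions in the Bourgain class when the equation has the KP-II sign, and for solutions bounded in the energy space when it has the KP-I sign. For the KP-II sign, we show that an explicit bounded feedback, supported in an arbitrarily small open set, drives every such $L^2$ solution to rest. Neither smallness of the data nor a geometric control condition is required. If $D_x^su_0\in L^2$ with $0<s\le1$, the $L^2$ norm is $O(t^{-s/2})$. For this feedback, an exponential decay estimate holds on bounded sets exactly when the feedback region meets every horizontal line. The same results hold on the cylinder $\T_x\times\R_y$ for regions that are periodic in $y$. The main tool is a Carleman estimate across horizontal lines, in which the derivatives lost in the nonlinear term are recovered from the resonance identity.
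\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the fifth-order Kadomtsev--Petviashvili (KP5) equation
\begin{equation}\label{eq:KP}
\partial_tu+\beta\,\partial_x^5u+u\,\partial_xu+\gamma\,\partial_x^{-1}\partial_y^2u=0,\qquad u(0)=u_0,
\end{equation}
with $\beta\neq0$ and $\gamma=\pm1$. The real unknown is defined on $\Omega=\T_x\times\Y_y$. Here $\T=\R/2\pi\Z$, a number $a>0$ is fixed, and $\Y$ is either the circle $\R/a\Z$ or the line $\R$. We work in
\[
L_0^2=\Bigl\{f\in L^2(\Omega):\ \int_\T f(x,y)\,dx=0\ \text{ for a.e. }y\Bigr\},
\]
whose norm is written $\|\cdot\|$. If $(k,\eta)$ is the frequency dual to $(x,y)$, then $\partial_x^{-1}$ and $D_x^s$ are the multipliers $1/(ik)$ and $|k|^s$. The equation is of KP-II type if $\beta\gamma<0$ and of KP-I type if $\beta\gamma>0$.

\subsection{Background and motivation}
On the circle, a damping placed on any interval stabilizes large $L^2$ solutions of the KdV and Benjamin--Ono equations \cite{LRZ,LLR}. In those models every high-frequency wave crosses the damped region quickly. This is false for KP equations. Rivas and Sun \cite{RS} proved local exact controllability of the third-order KP-II equation on $\T^2$ from a vertical strip. They also showed that the linear equation is not exactly controllable from a horizontal strip, and they proposed the criterion that the control region should meet every horizontal line. Sun \cite{Sun} treated the linear KP-I equation.

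For \eqref{eq:KP}, the closest work is that of Capistrano-Filho and Nascimento \cite{CN}, which is the starting point of this paper. It is set on $\T\times\R$, with a vertical strip as control region. Its results are a unique continuation property for the linear equation, and exponential stabilization and local controllability for small data of regularity $s>2$. It leaves open the torus, lower regularity, and the difference between vertical and horizontal regions.

We ask whether a large solution can stay hidden forever from a region that misses many horizontal lines, such as a horizontal strip or a small disc. The analogous question for the linear damped wave equation on $\T^2$ is well understood. Any open set gives the decay rate $t^{-1/2}$ for data with one extra derivative, and the rate cannot be better than $t^{-1}$ when a geodesic avoids the support of the damping; see \cite{AL} and its references. For large solutions of semilinear wave equations, Joly and Laurent \cite{JL} obtained stabilization without geometric control when the linear decay rate is integrable in time. In our problem the slow waves fill an open set, the available rate is not integrable, and the nonlinearity contains a derivative.

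\subsection{Framework and feedback law}
Let $g\in C^\infty(\T)$ satisfy $g\ge0$ and $\int_\T g=1$. Let $h\not\equiv0$ be a smooth, real, $a$-periodic function of $y$. Set
\[
Gf=g(x)\Bigl(f-\int_\T g(x')f(x',y)\,dx'\Bigr),\qquad B=h(y)\,G,
\]
and
\[
\omega=\{g>0\}\times\{h\neq0\}.
\]
The operator $G$ is the one used in \cite{LRZ,RS,CN}. It is self-adjoint and takes values in $L^2_0$. The identity $Bf=0$ means that $f$ is a function of $y$ alone on $\omega$.

On the torus, $\overline\omega$ can be placed inside any nonempty open set. On the cylinder, $\omega$ can be a periodic row of arbitrarily small rectangles. A constant $h$ gives a vertical strip, and a constant $g$ gives horizontal strips.

The closed-loop equation is
\begin{equation}\label{eq:closed}
\partial_tu+\beta\,\partial_x^5u+u\,\partial_xu+\gamma\,\partial_x^{-1}\partial_y^2u+B^*Bu=0,\qquad u(0)=u_0 .
\end{equation}
When $\beta\gamma<0$, the \emph{solution} of \eqref{eq:KP} or \eqref{eq:closed} always means the unique global solution in the Bourgain class; see Proposition \ref{prop:wp}. The mass of $u_0$ at frequencies $|k|\gtrsim\sqrt t$ is measured by
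\[
\Phi(t)=\bigl\|D_x(D_x^2+t)^{-1/2}u_0\bigr\|^2 .
\]
For every $u_0\in L_0^2$ we have $\Phi(t)\to0$ as $t\to\infty$. Moreover, $\Phi(t)\le t^{-s}\|D_x^su_0\|^2$ for $0\le s\le1$.

\subsection{Main results}
In the following statements, $C$ and $c$ are positive and depend only on $R,\beta,a,g,h$. The first result is a quantitative unique continuation principle for the nonlinear equation. The energy space $\mathbf E\subset L_0^2$ has the norm $\|\partial_x^2f\|+\|\partial_x^{-1}\partial_yf\|$.

\begin{theorem}\label{thm:ucp}
Let $R>0$ and $T>0$.
\begin{itemize}
\item[(i)] If $\beta\gamma<0$, $u_0\in L^2_0$ and $\|u_0\|\le R$, the solution of \eqref{eq:KP} satisfies
\[
\|u_0\|^2\le C\int_0^T\|Bu(t)\|^2dt+C\,\Phi(T).
\]
\item[(ii)] If $\beta\gamma>0$ and $u$ is a distributional solution of \eqref{eq:KP} with $\|u\|_{L^\infty(\R;\mathbf E)}\le R$, then
\[
\|u_0\|^2\le C\int_0^T\|Bu(t)\|^2dt+C\,T^{-2}.
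\]
\end{itemize}
In both cases, if $u$ vanishes on $(0,\infty)\times\omega$, or is a function of $(t,y)$ alone there, then $u\equiv0$.
\end{theorem}

The second result is the stabilization of all solutions.

\begin{theorem}\label{thm:stab}
Let $\beta\gamma<0$ and $R>0$. For every $u_0\in L_0^2$ with $\|u_0\|\le R$, the solution of \eqref{eq:closed} satisfies
\[
\|u(t)\|^2\le C\,\Phi(t)\quad(t\ge0),\qquad \int_0^\infty\|\partial_x^{-1}u(t)\|^2dt\le C\|u_0\|^2 .
\]
In particular, every solution tends to zero in $L^2$, and
\[
\|u(t)\|\le C\,t^{-s/2}\|D_x^su_0\|\qquad(t>0,\ 0<s\le1).
\]
\end{theorem}

The last result shows that the rate must in general depend on the frequencies of the data.

\begin{theorem}\label{thm:sharp}
Let $\beta\gamma<0$ and $R>0$, and consider the solutions of \eqref{eq:closed} with $0<\|u_0\|\le R$.
\begin{itemize}
\item[(i)] If $h$ has no zero, then $\|u(t)\|\le Ce^{-ct}\|u_0\|$ for $t\ge0$.
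\item[(ii)] If $h$ has a zero, then $\sup_{u_0}\|u(t)\|/\|u_0\|=1$ for every $t\ge0$.
\item[(iii)] If $h$ vanishes on an interval and $s>0$, then no bound of the form $\|u(t)\|\le C't^{-s'}\|D_x^su_0\|$ with $s'>s$ holds for all these solutions and all $t>0$.
\end{itemize}
\end{theorem}

\begin{remark}
We add three comments on the scope of these results.
\begin{itemize}
\item[a.] Theorem \ref{thm:ucp}(ii) applies to the global finite-energy solutions constructed by Saut and Tzvetkov \cite{ST01} on the cylinder and by Robert \cite{Ro} on $\T^2$.
\item[b.] For $\beta\gamma<0$, Theorems \ref{thm:stab} and \ref{thm:sharp} answer the question of \cite{CN} on vertical and horizontal regions, as far as stabilization is concerned. The geometry decides whether the decay is exponential, but decay always takes place.
\item[c.] Our feedback has order zero, whereas that of \cite{CN} has order five. We use no result of \cite{CN}.
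\end{itemize}
\end{remark}

\subsection{Heuristics and new ingredients}
A wave of frequency $(k,\eta)$ moves vertically with speed $2|\eta/k|$, so it can avoid a horizontal strip for a time of order $|k|$. A large solution could do better in two ways. It could trap itself, or it could send its mass to ever higher values of $|k|$ before being damped. We exclude both by means of the estimate
\begin{equation}\label{eq:intro-key}
\int_0^T\|\partial_x^{-1}u\|^2dt\le C\Bigl(\|u_0\|^2+\int_0^T\|Bu\|^2dt\Bigr),
\end{equation}
in which $C$ does not depend on $T$. No compactness argument is used.

\begin{itemize}
\item \textbf{From a rectangle to a horizontal strip.} We use the weight $e^{\mu x}$ and a version of H\"ormander's inequality for operators with constant coefficients \cite[Ch.~X]{Ho}.
\item \textbf{From a horizontal strip to the whole domain.} This is the main step. In the variable $y$ the equation has order two, and its nonlinear term $\partial_x^2(u^2)$ loses two $x$-derivatives. The weight $e^{\lambda y}$ recovers none of them. They are recovered instead from the resonance identity, which survives the conjugation at high frequency. The idea of adapting Bourgain spaces to a conjugated operator is due to Haberman and Tataru \cite{HT}, in the Calder\'on problem. Here we also need that the potential has zero mean and solves the equation itself.
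\item \textbf{No escape to high frequencies.} The flux of mass towards high $|k|$ is controlled by $\|\partial_x^{-1}u\|^2$, with no power of the frequency to spare. By \eqref{eq:intro-key}, this quantity is integrable in time. The computation is in the spirit of the almost conservation laws of \cite{CKSTT}.
\end{itemize}

\subsection{Outline}
Section \ref{sec:prelim} fixes the notation and proves the bilinear estimates. Section \ref{sec:wp} contains the Cauchy theory. Estimate \eqref{eq:intro-key} is proved in Section \ref{sec:ucp}. Section \ref{sec:stab} controls the high frequencies and completes the proofs of the three theorems. Section \ref{sec:final} lists some remaining questions.

\section{Preliminaries: spaces, multipliers and bilinear estimates}\label{sec:prelim}

\subsection{Normalization and Bourgain spaces}
The change $u\mapsto-u(t,-x,y)$ reverses the signs of $\beta$ and $\gamma$. The change $u=|\beta|\tilde u(|\beta|t,x,|\beta|^{1/2}y)$ reduces $|\beta|$ to $1$. These changes only modify $a,g,h$ and the constants. So from now on $\beta=-1$, and $\gamma=1$ is the KP-II case. We write both equations as
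\begin{equation}\label{eq:main}
\cL u+\tfrac12\partial_x(u^2)+\kappa B^*Bu=0,\qquad \cL=\partial_t-\partial_x^5+\gamma\partial_x^{-1}\partial_y^2,
\end{equation}
with $\kappa\in\{0,1\}$. The symbol of $\cL$ is $i\sigma$, where
\[
\sigma=\tau-k^5+\gamma\eta^2/k .
\]

Fourier transforms are unitary, and $d\eta$ is Lebesgue measure or the counting measure on $\frac{2\pi}a\Z$. We put $\jb r=1+|r|$ and $\psi_{t_0}(t)=\psi(t-t_0)$. For a function of space and time, $\|\cdot\|$ is the $L^2$ norm in all variables. Constants may depend on $R,a,g,h$ and on fixed cutoff functions. Any other dependence is shown by a subscript.

Throughout the paper,
\[
b=\tfrac{11}{20},\qquad b'=\tfrac25 .
\]
For functions with zero $x$-mean we set $\|v\|_{X^r}=\|\jb\sigma^r\widehat v\|$, as in \cite{Bo}. The restriction of $X^r$ to a time interval $I$ is denoted by $X^r(I)$. Recall that $X^b\subset C(\R;L^2_0)$, and that multiplication by a test function of $t$ is bounded on $X^r$. For dyadic $N\ge1$, $P_N$ is the projection on $N\le|k|<2N$. The projection on $k\ne0$ is $\Pi$.

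Suppose that $(\tau_3,k_3,\eta_3)=(\tau_1,k_1,\eta_1)+(\tau_2,k_2,\eta_2)$ and $k_1k_2k_3\neq0$. A direct computation gives the resonance identity
\begin{equation}\label{eq:res}
k_1k_2k_3(\sigma_1+\sigma_2-\sigma_3)=\tfrac52(k_1k_2k_3)^2(k_1^2+k_2^2+k_3^2)+\gamma J^2,
\end{equation}
where
\begin{equation}\label{eq:J}
J=\eta_1k_3-\eta_3k_1=\eta_1k_2-\eta_2k_1=\eta_3k_2-\eta_2k_3 .
\end{equation}
In particular,
\begin{equation}\label{eq:res2}
\max_j|\sigma_j|\gtrsim\max_j|k_j|^4\,\min_j|k_j|\qquad\text{if }\gamma=1 .
\end{equation}

\subsection{Multipliers in the longitudinal variable}
Let $\mathcal M$ be the set of the multipliers $1$, $|k|^{-1}$ and
\[
m_\Lambda(k)=|k|\,(1+k^2/\Lambda)^{-1/2},\qquad\Lambda\ge1 .
\]
We use the same letter for a symbol and for its operator. Each $m_\Lambda$ is bounded and $1$-Lipschitz. It is nondecreasing in $|k|$, while $m_\Lambda/|k|$ is nonincreasing. Also $2^{-1/2}\le m_\Lambda(k)\le|k|$ for $k\neq0$.

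Every $m\in\mathcal M$ satisfies $m(k)\le\jb{k-k'}m(k')$ for $k,k'\neq0$. Since $g$ is smooth, it follows that
\begin{equation}\label{eq:Bm}
\|mB^*Bf\|\le C\|mf\|\qquad(f\in L_0^2,\ m\in\mathcal M).
\end{equation}

\subsection{Bilinear estimates}
Estimates of the following kind go back to \cite{Bo,ST00}. We give the proof because Section \ref{sec:stab} needs \eqref{eq:bil1} without any loss.

\begin{lemma}\label{lem:bil}
Let $\gamma=1$ and $u_j=P_{N_j}u_j$ for $j=1,2$. Let $N_{\max}$ and $N_{\min}$ be the largest and the smallest of $N_1,N_2,N_3$. Then
\begin{align}
\|\Pi(u_1u_2)\|&\lesssim\min(N_1,N_2)^{1/2}\|u_1\|_{X^b}\|u_2\|_{X^b},\label{eq:bil1}\\
\|P_{N_3}(u_1u_2)\|_{X^{-b'}}&\lesssim N_{\max}^{1/2}(N_{\max}^4N_{\min})^{-b'}\|u_1\|_{X^b}\|u_2\|_{X^b}.\label{eq:bil2}
\end{align}
\end{lemma}

\begin{proof}
Let $N_1\le N_2$. We first show that if $\jb\sigma\lesssim L_j$ on the support of $\widehat u_j$, then
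\begin{equation}\label{eq:block}
\|\Pi(u_1u_2)\|\lesssim(N_1L_1L_2)^{1/2}\|u_1\|\,\|u_2\| .
\end{equation}
Fix $(k_3,\eta_3)$ with $k_3\neq0$. Then
\[
\sigma_1+\sigma_2-\sigma_3=f(k_1)+\frac{k_3}{k_1k_2}\Bigl(\eta_1-\frac{\eta_3k_1}{k_3}\Bigr)^2,\qquad f(r)=k_3^5-r^5-(k_3-r)^5 .
\]
For $d\in\R$, consider the set of $(k_1,\eta_1)$ with $|k_1|\sim N_1$ on which this quantity lies in $[d-1,d+1]$. By the Cauchy--Schwarz inequality, \eqref{eq:block} follows if this set has measure $O(N_1)$, uniformly in $d,k_3,\eta_3$. Indeed, $\tau_1$ ranges over an interval of length $O(\min L_j)$, and $O(\max L_j)$ values of $d$ are needed.

Since $|k_1k_2/k_3|\le2k_1^2$, the section of the set at a given $k_1$ has measure
\[
\lesssim1+N_1\jb{d-f(k_1)}^{-1/2}.
\]
We have
\[
|f'(r)|=5|k_3|\,|k_3-2r|\,\bigl(r^2+(k_3-r)^2\bigr)\gtrsim|r-k_3/2|^3 .
\]
Hence $|f(r)-f(r')|\gtrsim|r-r'|^4$ when $r$ and $r'$ lie on the same side of $k_3/2$. It follows that $\sum_{k_1\in\Z}\jb{d-f(k_1)}^{-1/2}\lesssim1$. This proves \eqref{eq:block}, and \eqref{eq:bil1} follows because $b>1/2$.

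For \eqref{eq:bil2}, test against $u_3=P_{N_3}u_3\in X^{b'}$ and split the three functions into dyadic pieces $\jb\sigma\sim L_j$. Put the piece with the largest modulation $L_{\max}$ in $L^2$, and apply \eqref{eq:block} to the other two. For functions of norm one, this gives the bound
\[
N_{\max}^{1/2}(L_1L_2)^{-1/20}(L_3/L_{\max})^{1/10}L_{\max}^{-b'} .
\]
By \eqref{eq:res2}, only $L_{\max}\gtrsim N_{\max}^4N_{\min}$ contributes. Summation gives \eqref{eq:bil2}.
\end{proof}

The factor in \eqref{eq:bil2} is at most $N_{\max}^{-11/10}$. For $m\in\mathcal M$ and interacting frequencies, we also have $N_3m(N_3)\lesssim N_{\max}\max(m(N_1),m(N_2))$. Therefore, when $\gamma=1$,
\begin{equation}\label{eq:bil3}
\|m\,\partial_x(uv)\|_{X^{-b'}}\lesssim\|u\|_{X^b}\|mv\|_{X^b}+\|mu\|_{X^b}\|v\|_{X^b},
\end{equation}
uniformly in $m\in\mathcal M$.

\section{Nonlinear theory: well-posedness and local bounds}\label{sec:wp}

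For the undamped equation on $\T^2$, the existence part of the next statement is due to Saut and Tzvetkov \cite{ST00}.

\begin{proposition}\label{prop:wp}
Let $\gamma=1$, $\kappa\in\{0,1\}$, and $u_0\in L_0^2$ with $\|u_0\|\le R$. Equation \eqref{eq:main} has a unique solution on $\R\times\Omega$ that belongs to $X^b$ locally in time and satisfies $u(0)=u_0$. It obeys
\begin{equation}\label{eq:mass}
\|u(t)\|^2+2\kappa\int_0^t\|Bu\|^2dt'=\|u_0\|^2 .
\end{equation}
For $m\in\mathcal M$, $\psi\in C_c^\infty(-1,1)$, $t_0\ge-2$ and $|t-t_0|\le1$, we have
\begin{equation}\label{eq:local}
\begin{gathered}
\|\psi_{t_0}mu\|_{X^b}\le C_\psi\|mu(t_0)\|,\\
C^{-1}\|mu(t_0)\|\le\|mu(t)\|\le C\|mu(t_0)\| .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
If $t_0\in I$ and $|I|\le1$, the linear estimate of \cite[Lemma 2.1]{GTV} gives
\[
\|v\|_{X^b(I)}\lesssim\|v(t_0)\|+|I|^{1-b-b'}\|\cL v\|_{X^{-b'}(I)},
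\]
and here $1-b-b'=1/20$. By \eqref{eq:Bm} and \eqref{eq:bil3} with $m=1$, the contraction principle gives local existence and uniqueness in both time directions. The existence time depends only on $\|u(t_0)\|$, and $\|u\|_{X^b(I)}\lesssim\|u(t_0)\|$.

Locally in time, $u\in X^b$ and $\cL u\in X^{-b'}$. Truncating the spatial frequencies and passing to the limit, we obtain for every test function $\psi(t)$
\begin{equation}\label{eq:weighted-id}
-\int\psi'\|mu\|^2dt=-\bigl\langle\partial_x(u^2),\psi\,m^2u\bigr\rangle-2\kappa\int\psi\,(B^*Bu,m^2u)\,dt .
\end{equation}
When $m=1$, the cubic term vanishes for smooth functions, and hence for $u$ by \eqref{eq:bil3} and density. This gives \eqref{eq:mass}. Since $B$ is bounded, the solution is global in both directions, and $\|u(t)\|\le C\|u_0\|$ for $t\ge-3$.

On short intervals $I\subset[-3,\infty)$, the same estimates give
\[
\|mu\|_{X^b(I)}\le C\|mu(t_0)\|+C|I|^{1/20}\|mu\|_{X^b(I)} .
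\]
The left side is finite because $m$ is bounded. We absorb the last term and iterate a bounded number of times. This gives \eqref{eq:local}.
\end{proof}

For the KP-I sign we only need the following fact.

\begin{lemma}\label{lem:KPI}
Let $\gamma=-1$ and $\kappa=0$. Let $u$ solve \eqref{eq:main}, with $\|u\|_{L^\infty(\R;\mathbf E)}\le R$. Then $u\in C(\R;L_0^2)$ and $\|u(t)\|$ is constant. Moreover, $\|\psi_{t_0}u\|_{X^b}\le C_\psi$ for all $t_0\in\R$ and $\psi\in C_c^\infty(-1,1)$.
\end{lemma}

\begin{proof}
Write $u(t)=\sum_ku_k(y)e^{ikx}$. Then
\[
\|u_k\|_{L^4}\lesssim\|u_k\|_{L^2}^{3/4}\|u_k\|_{H^1}^{1/4}\lesssim|k|^{-5/4}c_k,\qquad\|(c_k)\|_{\ell^2}\le R .
\]
Young's inequality in $k$ gives $\|u\,\partial_xu(t)\|\lesssim R^2$. Thus $\cL u\in L^\infty(\R;L^2)$. This implies the continuity of $u$ and a uniform bound for $\psi_{t_0}u$ in $X^1$. It also justifies $\frac d{dt}\|u\|^2=-2\int u^2\partial_xu=0$.
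\end{proof}

\section{An integrated unique continuation principle}\label{sec:ucp}

In this section $u$ is a solution as in Proposition \ref{prop:wp} or as in Lemma \ref{lem:KPI}. For $T>0$, put
\[
\cD^2=\|u_0\|^2+\int_0^T\|Bu\|^2dt .
\]

\begin{proposition}\label{prop:key}
There is $C_1\ge1$, independent of $T$, such that
\[
\int_0^T\bigl(\|\partial_x^{-1}u\|^2+\|hu\|^2\bigr)dt\le C_1\cD^2 .
\]
\end{proposition}

Choose $\theta\in C_c^\infty(-1,T+1)$ with $0\le\theta\le1$, $|\theta'|\le2$, and $\theta=1$ on $[0,T]$. The function $U=\theta u$ belongs to $X^b$ and satisfies
\begin{equation}\label{eq:U}
\cL U+\tfrac12\partial_x(uU)=F:=\theta'u-\kappa B^*BU,\qquad\|F\|+\|BU\|\le C\cD .
\end{equation}
After a translation, we may fix $0<\delta<\min(1/2,a/4)$ such that $g$ and $h$ have no zero in $[-2\delta,2\delta]$. Let
\[
S=\{y:\operatorname{dist}(y,a\Z)<\delta\}.
\]

\subsection{Propagation along horizontal lines}
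Here we lift $x$ to the real line, so that $k\in\R$. The operator $\cP=\partial_x\partial_t-\partial_x^6+\gamma\partial_y^2$ equals $\partial_x\cL$ on periodic functions with zero $x$-mean. For $\mu\ge1$, the symbol of $e^{\mu x}\cP e^{-\mu x}$ is $-p(z)$, where
\[
p(z)=\tau z-z^6+\gamma\eta^2,\qquad z=k+i\mu .
\]
Put $W=|p(z)|+|p'(z)|$.

\begin{lemma}\label{lem:xCarl}
The following estimates hold uniformly in $\mu\ge1$.
\begin{itemize}
\item[(i)] $W\gtrsim\mu|z|^4+\mu|z||\eta|$, and $|p^{(j)}(z)|\lesssim W$ for all $j$.
\item[(ii)] $\|z^2W^{-1}\widehat f\,\|\lesssim\mu^{-1}\|f\|_{L^2_tL^1_{x,y}}$.
\item[(iii)] If $v\in L^2$ is supported in $|x|\le7$, then $\|v\|\lesssim\|W^{-1}p(z)\widehat v\|$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $p'=\tau-6z^5$ and $zp'-p=-5z^6-\gamma\eta^2$. Since $|z|\ge1$, it follows that
\[
|\operatorname{Im}z^5|\le W,\qquad|\operatorname{Im}z^6|\le|z|W,\qquad\bigl|\eta^2-5|z|^6\bigr|\le|z|W .
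\]
The first two bounds give $\mu|z|^{10}=\operatorname{Im}(z^6\bar z^5)\le2|z|^6W$. Together with the third, this yields
\[
W\gtrsim W_0:=|z|^2\Bigl(\mu|z|^2+\bigl||\eta|-\sqrt5|z|^3\bigr|\Bigr).
\]
As $|z|\ge\mu$, this proves (i). Moreover, $W_0$ does not depend on $\tau$, and
\[
\iint|z|^4W_0^{-2}\,d\eta\,dk\lesssim\int\frac{dk}{\mu|z|^2}\lesssim\mu^{-2}.
\]
This proves (ii), because $\|\widehat f(\cdot,k,\eta)\|_{L^2_\tau}\lesssim\|f\|_{L^2_tL^1_{x,y}}$.

For (iii), fix $(\tau,\eta)$ and let $E=\{k:|p|<\epsilon W\}$, where $\epsilon<1/2$. On $E$ we have $|p'|>|p|/(2\epsilon)$. Since $p'/p=\sum_{j=1}^6(z-z_j)^{-1}$, where the $z_j$ are the roots of $p$, the point $z$ is then within $12\epsilon$ of a root. Thus $|E|\le144\epsilon$. The support condition gives $\|\widehat v\|_{L^\infty_k}\lesssim\|\widehat v\|_{L^2_k}$. So for a small absolute $\epsilon$, at most half of $\int|\widehat v|^2dk$ comes from $E$. Outside $E$ we have $|p|/W\ge\epsilon$, and (iii) follows.
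\end{proof}

\begin{lemma}\label{lem:horizontal}
For every $\epsilon>0$,
\[
\|1_SU\|\le\epsilon\|\partial_x^{-1}U\|+C_\epsilon\cD .
\]
Moreover, $\|hU\|\le C\|\partial_x^{-1}U\|+C\cD$.
\end{lemma}

\begin{proof}
\step{1}{Differences in $x$.} For $0<r<\delta$, let
\[
w=U(t,x+r,y)-U(t,x,y),\qquad V=\tfrac12\bigl(u(t,x+r,y)+u(t,x,y)\bigr).
\]
By \eqref{eq:U},
\[
\cP w+\partial_x^2(Vw)=\partial_xF_r,\qquad\|F_r\|\le C\cD .
\]
Let $\chi\in C_c^\infty(-\delta,2\pi+\delta)$ equal $1$ on $[0,2\pi]$. For $x\in\operatorname{supp}\chi'$, the function $w$ is the difference of the values of $GU/g$ at $x+r$ and at $x$. Hence, if $\zeta(y)$ is smooth, $a$-periodic and bounded by a multiple of $|h|$, then
\begin{equation}\label{eq:obs-w}
\|\chi^{(j)}\zeta w\|\le C_\zeta\cD\qquad(1\le j\le6).
\end{equation}

\step{2}{The weighted estimate.} Put $v=e^{\mu x}\chi\zeta w$. We have
\begin{align*}
\cP(\chi\zeta w)={}&-\partial_x^2(V\chi\zeta w)+\gamma\chi\bigl(2\partial_y(\zeta'w)-\zeta''w\bigr)\\
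&+\chi\zeta\,\partial_xF_r+[\partial_x^2,\chi](V\zeta w)+[\cP,\chi](\zeta w).
\end{align*}
We multiply by $e^{\mu x}$, divide the Fourier transform by $W$, and apply Lemma \ref{lem:xCarl}(iii).

By Leibniz' formula, $[\cP,\chi](\zeta w)$ is a linear combination of the operators with symbols $p^{(j)}$ applied to $\chi^{(j)}\zeta w$, for $1\le j\le 6$. Also $[\partial_x^2,\chi]f=2\partial_x(\chi'f)-\chi''f$. The potential $V$ is bounded in $L^\infty_tL^2_{x,y}$ on the support of $\chi w$. So by \eqref{eq:obs-w} and Lemma \ref{lem:xCarl}(i)--(ii), the second line contributes at most $C_{\mu,\zeta}\cD$. By Lemma \ref{lem:xCarl}(ii), the first term contributes at most $C\mu^{-1}\|v\|$. We estimate the remaining term by Lemma \ref{lem:xCarl}(i) and obtain
\begin{equation}\label{eq:v-hor}
\|v\|\le C\mu^{-1}\|v\|+C\bigl\|(\mu^{-1}|\zeta'|+\mu^{-4}|\zeta''|)\,n\bigr\|_{L^2_y}+C_{\mu,\zeta}\cD,
\end{equation}
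where $n(y)=\||z|^{-1}\mathcal F_x(e^{\mu x}\chi w)\|_{L^2_{t,k}}$.

We have $|z|\ge\mu$, and also
\[
e^{\mu x}\chi w=(\partial_x-\mu)(e^{\mu x}\chi\,\partial_x^{-1}w)-e^{\mu x}\chi'\partial_x^{-1}w .
\]
These two facts give, respectively,
\begin{equation}\label{eq:n}
n(y)\le\mu^{-1}\|e^{\mu x}\chi w\|_{L^2_{t,x}},\qquad n(y)\le Ce^{7\mu}\|\partial_x^{-1}w\|_{L^2(\R\times\T)} .
\end{equation}

\step{3}{Two choices of $\zeta$.} First take $\zeta=h$ and fix a large $\mu$. Then \eqref{eq:v-hor} and \eqref{eq:n} give
\[
\|hw\|\le C\|\partial_x^{-1}U\|+C\cD,
\]
where norms of periodic functions are taken over one period in $x$.

Next let $\mu\ge2$ be an integer and take $\zeta=\zeta_0^\mu$. Here $\zeta_0$ is smooth and periodic, $0\le\zeta_0\le1$, $\zeta_0=1$ on $S$, and $\zeta_0$ is supported within distance $2\delta$ of $a\Z$. Distinguishing $\zeta_0\ge e^{-8}$ from $\zeta_0<e^{-8}$, we find
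\[
|\zeta^{(j)}|\le C\mu^j\zeta_0^{\mu-2}\le C\mu^j(\zeta+e^{-8\mu}),\qquad j=1,2 .
\]
By \eqref{eq:n}, the middle term on the right of \eqref{eq:v-hor} is at most $C\mu^{-1}\|v\|+Ce^{-\mu}\|\partial_x^{-1}U\|$. For large $\mu$ we conclude that
\[
\|1_Sw\|\le\|v\|\le Ce^{-\mu}\|\partial_x^{-1}U\|+C_\mu\cD .
\]

Finally, we square both estimates and integrate over $0<r<\delta$. Since $\int_0^\delta|e^{ikr}-1|^2dr\ge c>0$ for all nonzero integers $k$, the lemma follows.
\end{proof}

\subsection{Propagation across horizontal lines}
We return to periodic functions with zero $x$-mean. For $\lambda\ge1$, let
\[
\cL_\lambda=\partial_t-\partial_x^5+\gamma\partial_x^{-1}(\partial_y-\lambda)^2 .
\]
Its symbol is $i(\tilde\sigma+2i\gamma\lambda\eta/k)$, where $\tilde\sigma=\sigma-\gamma\lambda^2/k$. Define the weights
\[
\ell=\frac{\lambda\jb\eta}{|k|},\qquad\nu=1+\frac{|\tilde\sigma|}\ell,\qquad\rho=\min\Bigl(1,\frac{\jb\eta^{1/2}}{|k|}\Bigr),
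\]
and the norms
\[
\|v\|_\cX=\|\rho\,\nu^b\,\widehat v\|,\qquad\|f\|_\cZ=\|\rho\,\ell^{-1}\nu^{b-1}\widehat f\,\| .
\]
Note that
\begin{equation}\label{eq:rho}
\rho\ge|k|^{-1},\qquad\rho/\ell\le\min\bigl(1,|k|/\jb\eta\bigr).
\end{equation}

\begin{lemma}\label{lem:yCarl}
Suppose that $v\in L^2(\R;L_0^2)$ vanishes for $y$ in the set $S_0=\{\operatorname{dist}(y,a\Z)\le\delta/4\}$. Then $\|v\|_\cX\le C\|\cL_\lambda v\|_\cZ$, uniformly in $\lambda\ge1$.
\end{lemma}

\begin{proof}
Split $v=v_{\rm lo}+v_{\rm hi}$ according to $|\eta|\le\epsilon$ or $|\eta|>\epsilon$. Poincar\'e's inequality on each period gives $\|f\|_{L^2_y}\le C\|1_{S_0}f\|_{L^2_y}+C\|\partial_yf\|_{L^2_y}$. We apply it to $\partial_x^{-1}v_{\rm lo}$, which equals $-\partial_x^{-1}v_{\rm hi}$ on $S_0$. For a fixed small $\epsilon$, this gives
\begin{equation}\label{eq:lohi}
\|\partial_x^{-1}v_{\rm lo}\|\le C\|\partial_x^{-1}v_{\rm hi}\|\le C\|v_{\rm hi}\|_\cX .
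\end{equation}
Outside the set $\{|\eta|\le\epsilon,\ |\tilde\sigma|\le\ell\}$, the symbol of $\cL_\lambda$ has modulus at least $c\,\ell\nu$. So that part of $\|v\|_\cX$, which includes $\|v_{\rm hi}\|_\cX$, is at most $C\|\cL_\lambda v\|_\cZ$. Inside the set we have $\rho\nu^b\le C/|k|$, and \eqref{eq:lohi} applies.
\end{proof}

The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:tri}
If $v\in L^2(\R;L_0^2)$ is supported in $t\ge-1$, then
\[
\|\partial_x(uv)\|_\cZ\le C\lambda^{-1/10}\|v\|_\cX .
\]
\end{lemma}

\begin{proof}
By duality, it suffices to prove
\begin{equation}\label{eq:dual}
\Bigl|\int\partial_x(uv)\,\overline w\Bigr|\le C\lambda^{-1/10}\|\rho\nu^b\widehat v\|\,\|\rho^{-1}\ell\nu^{1-b}\widehat w\|
\end{equation}
for $w\in L^2$ with zero $x$-mean and compactly supported Fourier transform. The indices $1,2,3$ refer to the frequencies of $v,u,w$, in this order. The third frequency is the sum of the first two. All the $k_j$ are nonzero; for $k_2$ this is because $u$ has zero mean. Put
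\[
K=\max_j|k_j|,\qquad\uK=\min_j|k_j|,\qquad q=|k_1k_3|,\qquad A=|k_1k_2k_3|K .
\]
With $J$ as in \eqref{eq:J}, the \emph{resonant set} is $\{A<|J|<3A\}$ if $\gamma=-1$, and is empty if $\gamma=1$. It involves only spatial frequencies. We split the integral in \eqref{eq:dual} into its resonant and nonresonant parts.

\step{1}{Summation in the spatial frequencies.} Say that a nonnegative kernel has \emph{size} at most $M(k_1,k_3)$ if, for fixed $k_1$ and $k_3$, it is bounded by $\phi_1(\eta_1)+\phi_2(\eta_2)+\phi_3(\eta_3)$ with $\sum_j\|\phi_j\|_{L^2}\le M$. Call it \emph{admissible} if its size is
\[
\lesssim\lambda^{-1/10}K^{-1/10}\uK^{-1/2}\log(2K).
\]
This quantity is $\lesssim\lambda^{-1/10}\sum_j|k_j|^{-b}$, and $|k|^{-b}$ is square summable. We apply the Cauchy--Schwarz inequality in the $\eta_j$ and then in the $k_j$. It shows that an admissible kernel $\mathcal H$ satisfies
\begin{equation}\label{eq:sum}
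\sum_{k_1,k_3}\iint\mathcal H\,\prod_{j=1}^3|f_j(k_j,\eta_j)|\,d\eta_1d\eta_3\lesssim\lambda^{-1/10}\prod_{j=1}^3\|f_j\| .
\end{equation}

The basic kernel in \eqref{eq:dual} is
\[
\cK=\frac{|k_3|\rho_3}{\ell_3\rho_1}=\frac{e_3}{\lambda\rho_1},\qquad e_3=\min\Bigl(\frac{k_3^2}{\jb{\eta_3}},\frac{|k_3|}{\jb{\eta_3}^{1/2}}\Bigr).
\]
We have $\rho_1=1$ if $|\eta_1|>k_1^2$, and $\rho_1^{-1}\lesssim|k_1|\jb{\eta_1}^{-1/2}$ otherwise. Moreover,
\begin{equation}\label{eq:L2}
\|e_3\|_{L^2_{\eta_3}}\lesssim|k_3|\log(2K),\qquad\|\rho_1^{-1}\|_{L^2(|\eta_1|\le k_1^2)}\lesssim|k_1|\log(2K).
\end{equation}
Since $\rho_1^{-1}\le|k_1|$, the kernel $\cK$ has size $\lesssim\lambda^{-1}q\log(2K)$.

\step{2}{Localization in time of the nonresonant part.} Let
\[
\nu_*=1+\min(|\tilde\sigma|/\ell,\tilde\sigma^2)\le\nu .
\]
As a function of $\tilde\sigma$, this weight satisfies $\nu_*(\tilde\sigma+r)\le C\jb r^2\nu_*(\tilde\sigma)$, uniformly in $\ell$. Fix $\psi\in C_c^\infty(-1,1)$ real, with $\int\psi^3=1$. By Plancherel's theorem,
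\[
\int|\widehat{\psi_{t_0}v}(\tau)|^2dt_0=\int|\widehat\psi(r)|^2|\widehat v(\tau-r)|^2dr .
\]
Hence $\int\|\rho\nu_*^b\widehat{\psi_{t_0}v}\|^2dt_0\lesssim\|\rho\nu^b\widehat v\|^2$, and likewise for $w$ with its own weight.

The nonresonant form at $(v,u,w)$ is the integral over $t_0\ge-2$ of its values at $(\psi_{t_0}v,\psi_{t_0}u,\psi_{t_0}w)$. Also $\|\psi_{t_0}u\|_{X^b}\le C$ by Section \ref{sec:wp}. So it suffices to prove the estimate when $\|u\|_{X^b}\le1$ and $\nu$ is replaced by $\nu_*$.

\step{3}{Integration in the time frequencies.} For fixed spatial frequencies, let $\Gamma$ be the best constant in
\[
\iint\nu_{*,1}^{-b}\,\jb{\sigma_2}^{-b}\,\nu_{*,3}^{b-1}\prod_{j=1}^3|f_j(\tau_j)|\,d\tau_1d\tau_3\le\Gamma\prod_{j=1}^3\|f_j\|_{L^2(\R)} .
\]
By \eqref{eq:sum}, we must show that $\cK\Gamma$ is admissible off the resonant set. Since $\jb\sigma^{-b}\in L^2$, Young's inequality gives $\Gamma\lesssim1$. If $qK<\lambda$, then
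\[
\lambda^{-1}q\le\lambda^{-1/10}q\,(qK)^{-9/10}\le\lambda^{-1/10}K^{-7/10},
\]
so $\cK\Gamma$ is admissible in this region.

Now let $qK\ge\lambda$. By \eqref{eq:res},
\[
k_1k_2k_3(\tilde\sigma_1+\sigma_2-\tilde\sigma_3)=\tfrac52(k_1k_2k_3)^2(k_1^2+k_2^2+k_3^2)+\gamma(J^2-\lambda^2k_2^2).
\]
The first term on the right lies between $\frac{15}4A^2$ and $5A^2$, and $\lambda^2k_2^2\le A^2$. Off the resonant set we therefore have, for both signs,
\[
\max(|\tilde\sigma_1|,|\sigma_2|,|\tilde\sigma_3|)\ge c\,\Xi,\qquad\Xi:=\frac{A^2+J^2}{|k_1k_2k_3|}\gtrsim K^4\uK .
\]

We use the bound $\nu_*^{-1}\le\ell/|\tilde\sigma|+(1+\tilde\sigma^2)^{-1}$. Where $|\tilde\sigma_1|\ge c\Xi$ or $|\tilde\sigma_3|\ge c\Xi$, we bound the corresponding weight by its supremum and put $\jb{\sigma_2}^{-b}f_2$ in $L^1$. In the remaining region $|\sigma_2|\ge c\Xi$, and we put the third factor in $L^1$. That region contributes at most
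\[
C\,\Xi^{-b}\Bigl(\int_{|\tilde\sigma_3|\le c\Xi}\nu_{*,3}^{2b-2}\,d\tau_3\Bigr)^{1/2}\lesssim\Xi^{-b}+\ell_3^{1-b}\,\Xi^{-1/2}.
\]
Altogether,
\begin{equation}\label{eq:Gamma}
\Gamma\lesssim\Xi^{-b}+(\ell_3/\Xi)^{1-b}+\min(1,\ell_1/\Xi)^b .
\end{equation}

\step{4}{The three terms of \eqref{eq:Gamma}.} In this step we omit the factor $\log(2K)$ from all sizes.

(a) The kernel $\cK\,\Xi^{-b}$ has size
\[
\lesssim\lambda^{-1}K^2(K^4\uK)^{-b}\le\lambda^{-1}K^{-1/5}\uK^{-1/2}.
\]

(b) We have
\[
\cK\,(\ell_3/\Xi)^{1-b}\lesssim\lambda^{-b}(|k_3|K^4\uK)^{b-1}\,e_3\jb{\eta_3}^{1-b}\rho_1^{-1}.
\]
The function $e_3\jb{\eta_3}^{1-b}$ is bounded by $|k_3|$, and its $L^2$ norm is $\lesssim k_3^2$. We use the first fact and \eqref{eq:L2} when $|\eta_1|\le k_1^2$, and the second fact otherwise. The size is then
\[
\lesssim\lambda^{-b}(|k_3|K^4\uK)^{b-1}K|k_3|\le\lambda^{-b}K^{5b-3}\uK^{b-1}\le\lambda^{-b}K^{-1/5}\uK^{-1/2}.
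\]

(c) Consider $\cK\min(1,\ell_1/\Xi)^b$. If $|\eta_1|\le k_1^2$, it is at most
\[
\cK\,(\ell_1/\Xi)^{1/2}\lesssim\lambda^{-1/2}|k_1|^{1/2}(K^4\uK)^{-1/2}e_3,
\]
which has size $\lesssim\lambda^{-1/2}K^{-1/2}\uK^{-1/2}$.

If $|\eta_1|>k_1^2$, then $\rho_1=1$ and
\[
\ell_1\le2\lambda|\eta_1/k_1|\le2\ell_3+2\lambda|J|/q .
\]
Since $A^2+J^2\ge2A|J|$, we have $|J|/\Xi\le1/(2K)$. Hence
\[
\min(1,\ell_1/\Xi)^b\lesssim(\ell_3/\Xi)^{1-b}+\bigl(\lambda/(qK)\bigr)^b .
\]
The first term was treated in (b). The second gives a kernel of size
\[
\lesssim\lambda^{b-1}|k_3|^{1-b}|k_1|^{-b}K^{-b}\le\lambda^{b-1}K^{-1/10}\uK^{-1/2}.
\]

All these kernels are admissible. This completes the proof when $\gamma=1$.

\step{5}{The resonant part when $\gamma=-1$.} We work at fixed time and use $\|u(t)\|_{\mathbf E}\le R$. Put $n_2=k_2^2+|\eta_2/k_2|$. Since $\nu\ge1$, it suffices by \eqref{eq:sum} to show that $\cK/n_2$ is admissible on the resonant set. On that set, \eqref{eq:J} gives
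\begin{equation}\label{eq:slopes}
|\eta_i/k_i-\eta_j/k_j|>|k_l|K\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.
\end{equation}

Suppose first that $n_2\ge K^2/4$. If $|\eta_1|\ge k_1^2/2$, then $\rho_1\gtrsim1$. If $|\eta_1|<k_1^2/2$, then \eqref{eq:slopes} gives $|\eta_3|\ge K|k_3|/2$, so that $e_3\le2$. In both cases, \eqref{eq:L2} shows that the size is $\lesssim(\lambda K)^{-1}\log(2K)$.

Suppose next that $n_2<K^2/4$. Then $|k_1|,|k_3|\ge K/2$, and \eqref{eq:slopes} gives $|\eta_1|,|\eta_3|\ge K^3/8$. Thus $\cK\lesssim(\lambda K)^{-1}$. Since $\|n_2^{-1}\|_{L^2_{\eta_2}}\lesssim1$, the size is $\lesssim(\lambda K)^{-1}$. The proof is complete.
\end{proof}

\begin{lemma}\label{lem:vertical}
We have $\|\partial_x^{-1}U\|\le C\|1_SU\|+C\cD$.
\end{lemma}

\begin{proof}
Let $\chi(y)$ be smooth and $a$-periodic, equal to $0$ on $S_0$ and to $1$ where $\operatorname{dist}(y,a\Z)\ge\delta/2$. Let $\{y\}\in[0,a)$ be the remainder of $y$ modulo $a$. The function $\phi=e^{\lambda\{y\}}\chi$ is smooth and periodic. Put $v=\phi U$.

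We first check that $\|v\|_\cX<\infty$. Expand $\phi$ in its Fourier series, whose coefficients decay rapidly. If $\eta-\eta'=2\pi j/a$, then
\[
|\tilde\sigma(\tau,k,\eta)-\sigma(\tau,k,\eta')|\le C_\lambda\jb j^2\,\ell(k,\eta).
\]
Also $\rho\ell^{-b}\le(\rho/\ell)^b\le1$. Hence $\|e^{2\pi ijy/a}U\|_\cX\le C_\lambda\jb j^2\|U\|_{X^b}$, and the series converges in $\cX$.

By \eqref{eq:U},
\[
\cL_\lambda v=-\tfrac12\partial_x(uv)+\phi F+\gamma\,\partial_x^{-1}\Bigl(2(\partial_y-\lambda)(e^{\lambda\{y\}}\chi'U)-e^{\lambda\{y\}}\chi''U\Bigr).
\]
By \eqref{eq:rho}, the last two terms have $\cZ$ norm at most $C_\lambda(\|F\|+\|1_SU\|)$. Lemmas \ref{lem:yCarl} and \ref{lem:tri} therefore give
\[
\|v\|_\cX\le C\lambda^{-1/10}\|v\|_\cX+C_\lambda(\cD+\|1_SU\|).
\]
We fix $\lambda$ so large that the first term on the right can be absorbed. This choice does not depend on $T$. Since $\phi\ge1$ outside $S$ and $\|\partial_x^{-1}v\|\le\|v\|_\cX$, the lemma follows.
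\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Insert the first estimate of Lemma \ref{lem:horizontal} into Lemma \ref{lem:vertical}, and take $\epsilon$ small. This gives $\|\partial_x^{-1}U\|\le C\cD$. The second estimate of Lemma \ref{lem:horizontal} then gives $\|hU\|\le C\cD$.
\end{proof}

\section{Observability and stabilization results}\label{sec:stab}

\subsection{The mass at high frequencies}
Proposition \ref{prop:key} controls only a weak norm. The next result allows us to return to $L^2$.

\begin{proposition}\label{prop:high}
Let $u$ be as in Proposition \ref{prop:wp}, and suppose that $\int_0^T\|Bu\|^2dt\le\|u_0\|^2$. Then
\[
\|m_\Lambda u(t)\|\le C\|m_\Lambda u_0\|\qquad(0\le t\le T),
\]
with $C$ independent of $T$ and of $\Lambda\ge1$.
\end{proposition}

\begin{proof}
Write $m=m_\Lambda$. Choose a real $\varphi\in C_c^\infty(-1,1)$ such that $\psi=\varphi^2$ satisfies $\int\psi^3=1$. For $0\le t_0\le T$, put
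\[
\cE(t_0)=\int\psi_{t_0}^3\|mu\|^2dt,\qquad\alpha(t_0)=\|\partial_x^{-1}u(t_0)\|^2,\qquad w=\psi_{t_0}u .
\]
By \eqref{eq:local}, $\cE(t_0)$ is comparable to $\|mu(t_0)\|^2$. By \eqref{eq:weighted-id},
\begin{equation}\label{eq:Eprime}
\cE'(t_0)=-\langle\partial_x(w^2),m^2w\rangle-2\kappa\int\psi_{t_0}^3\,(h^2G^2u,m^2u)\,dt .
\end{equation}

\step{1}{The feedback term.} Let $f$ be a real function on $\T$ with zero mean. The operator $G^2-g^2$ has a smooth kernel, and $m^2\le k^2$. So $|((G^2-g^2)f,m^2f)|\le C\|f\|^2$. The quadratic form $(g^2f,m^2f)-\|g\,mf\|^2$ has a Fourier kernel proportional to
\[
\widehat{g^2}(k-k')\,\bigl(m(k)-m(k')\bigr)^2 .
\]
Since $m$ is $1$-Lipschitz, this form is also bounded by $C\|f\|^2$. Applying this for each $y$, we obtain
\begin{equation}\label{eq:damp}
(h^2G^2u,m^2u)\ge-C\|hu\|^2 .
\end{equation}

\step{2}{High modulations of $w$.} Fix $t_0$. For dyadic $N$, let
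\[
c_N=\|P_N(\varphi_{t_0}u)\|_{X^b},\qquad d_N=\sum_M\min\bigl((M/N)^{3/2},(N/M)^{1/10}\bigr)\,c_M .
\]
Then $\|P_Nw\|_{X^b}\lesssim c_N$, and $c_M\lesssim d_N$ if $M\sim N$. Recall that $m(N)/m(M)\le\max(1,N/M)$. Thus \eqref{eq:local} and Schur's test give
\begin{equation}\label{eq:envelope}
c_N\lesssim N\alpha^{1/2},\qquad\sum_Nm(N)^2d_N^2\lesssim\cE .
\end{equation}
Let $N'\le M\le2N$ be dyadic, and let $L=c_0N^4N'$ with a fixed small $c_0>0$. We claim that
\begin{equation}\label{eq:highmod}
\bigl\|1_{|\sigma|\ge L}\widehat{P_Mw}\bigr\|\lesssim\frac ML\,\alpha^{1/2}\bigl(1+N^{3/2}d_N\bigr).
\end{equation}
To prove this, we divide by $i\sigma$ the Fourier transform of the equation
\[
\cL w=\psi_{t_0}'u-\kappa\psi_{t_0}B^*Bu-\tfrac12\partial_x\bigl((\varphi_{t_0}u)^2\bigr).
\]
By \eqref{eq:Bm} and \eqref{eq:local}, the two linear terms contribute at most $CML^{-1}\alpha^{1/2}$. We split the square into products of pieces with frequencies $N_1\le N_2$.

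For $N_2\le16N$ we use \eqref{eq:bil1}. These products contribute
\[
\lesssim\frac ML\sum_{N_1\le N_2\le16N}N_1^{3/2}\alpha^{1/2}c_{N_2}\lesssim\frac ML\,\alpha^{1/2}N^{3/2}d_N .
\]

For $N_2>16N$ we have $N_1\sim N_2$. We use \eqref{eq:bil2}, the bound $|\sigma|^{-1}\lesssim L^{b'-1}\jb\sigma^{-b'}$ for $|\sigma|\ge L$, and $L\lesssim N^4M$. These products contribute
\[
\lesssim\frac ML\sum_{N_2>16N}(N/N_2)^{8/5}N_2^{3/2}\alpha^{1/2}c_{N_2}\lesssim\frac ML\,\alpha^{1/2}N^{3/2}d_N .
\]
This proves \eqref{eq:highmod}.

\step{3}{The flux.} We write the cubic term of \eqref{eq:Eprime} in Fourier variables, with three frequencies of sum zero. The integral converges absolutely, by \eqref{eq:bil3} applied to the function with Fourier transform $|\widehat w|$. After symmetrization, its symbol is a constant multiple of $\sum_jk_jm(k_j)^2$.

We may assume $|k_1|\le|k_2|\le|k_3|$. Let $k_1$ and $k_2$ lie in the dyadic blocks $N'\le N$. Then $k_3$ lies in the block $N$ or $2N$. The function $k\,m(k)^2$ is odd, and its derivative is bounded by $3m(k)^2$. Hence the symbol is $O(N'm(N)^2)$.

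We replace each $\widehat w$ by its modulus. By \eqref{eq:res2}, one of the three factors has modulation at least $L=c_0N^4N'$. We estimate that factor by \eqref{eq:highmod}, and the product of the other two by \eqref{eq:bil1} and \eqref{eq:envelope}. The block $(N',N)$ then contributes at most a constant times
\[
N'm(N)^2\Bigl(\frac{N'}LN^{3/2}+\frac NL(N')^{3/2}\Bigr)\,\alpha\,d_N\bigl(1+N^{3/2}d_N\bigr).
\]
The first term in the bracket comes from a large modulation of the first factor. The second comes from a large modulation of one of the other two. The whole expression is
\[
\lesssim\frac{N'}N\,\alpha\,m(N)^2\bigl(N^{-3/2}d_N+d_N^2\bigr).
\]
We sum over $N'\le N$ and over $N$, using $m(N)\le N$ and \eqref{eq:envelope}. This gives
\begin{equation}\label{eq:flux}
|\langle\partial_x(w^2),m^2w\rangle|\lesssim\alpha\,(\cE^{1/2}+\cE)\lesssim\alpha\,(1+\cE).
\end{equation}

\step{4}{Conclusion.} By \eqref{eq:Eprime}, \eqref{eq:damp} and \eqref{eq:flux},
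\[
\cE'\le C\alpha\,\cE+C\alpha+C\int\psi_{t_0}^3\|hu\|^2dt .
\]
Here $\cD^2\le2\|u_0\|^2$. Proposition \ref{prop:key} and the bound $\|u(t)\|\le C\|u_0\|$ show that the last two terms have integral at most $C\|u_0\|^2$ over $[0,T]$. Gr\"onwall's lemma gives $\cE(t)\le C(\cE(0)+\|u_0\|^2)$. Since $\|u_0\|^2\le2\|mu_0\|^2$, the proposition follows.
\end{proof}

We have $1\le\Lambda^{-1}m_\Lambda(k)^2+\Lambda k^{-2}$ and $\Lambda^{-1}\|m_\Lambda u_0\|^2=\Phi(\Lambda)$. Under the hypotheses of Proposition \ref{prop:high}, it follows that
\begin{equation}\label{eq:split}
\|u(t)\|^2\le C\,\Phi(\Lambda)+\Lambda\|\partial_x^{-1}u(t)\|^2\qquad(0\le t\le T,\ \Lambda>0).
\end{equation}
For $\Lambda<1$ this is immediate, because then $\Phi(\Lambda)\ge\|u_0\|^2/2$. We also note that
\begin{equation}\label{eq:doubling}
\Phi(t/r)\le r\,\Phi(t)\qquad(r\ge1).
\end{equation}

\subsection{Unique continuation: Proof of Theorem \ref{thm:ucp}}
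We may assume $\int_0^T\|Bu\|^2dt\le\|u_0\|^2$, since otherwise both inequalities are trivial. Proposition \ref{prop:key} then gives
\begin{equation}\label{eq:final-int}
\int_0^T\|\partial_x^{-1}u\|^2dt\le2C_1\|u_0\|^2 .
\end{equation}
In both cases $\|u(t)\|=\|u_0\|$ for all $t$.

For (i), average \eqref{eq:split} over $[0,T]$ with $\Lambda=T/(4C_1)$. By \eqref{eq:doubling} and \eqref{eq:final-int}, we obtain $\|u_0\|^2\le C\Phi(T)+\frac12\|u_0\|^2$.

For (ii), interpolation gives
\[
\|u_0\|^3\le\|\partial_x^{-1}u(t)\|^2\,\|\partial_x^2u(t)\|\le R\,\|\partial_x^{-1}u(t)\|^2 .
\]
So \eqref{eq:final-int} implies $T\|u_0\|\le2C_1R$.

Finally, if $Bu=0$ for all $t>0$, we let $T\to\infty$ and find $u_0=0$. Hence $u\equiv0$. \qed

\subsection{Nonlinear stabilization: Proof of Theorem \ref{thm:stab}}
By \eqref{eq:mass}, $\|u(t)\|$ is nonincreasing, and $\int_t^\infty\|Bu\|^2dt'\le\frac12\|u(t)\|^2$. Thus \eqref{eq:split} holds for all $t\ge0$. Proposition \ref{prop:key}, applied with initial time $t$, gives
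\begin{equation}\label{eq:tail}
\int_t^\infty\bigl(\|\partial_x^{-1}u\|^2+\|hu\|^2\bigr)dt'\le2C_1\|u(t)\|^2 .
\end{equation}
For $t=0$ this contains the second estimate of the theorem.

Now average \eqref{eq:split} over $[t,2t]$ with $\Lambda=t/(8C_1)$. By \eqref{eq:doubling} and \eqref{eq:tail},
\[
\|u(2t)\|^2\le C\,\Phi(2t)+\tfrac14\|u(t)\|^2 .
\]
Let $u_0\neq0$, and put $Q(t)=\|u(t)\|^2/\Phi(t)$. Since $\Phi(t)\le2\Phi(2t)$, we have $Q(2t)\le C+\frac12Q(t)$. Also $Q\le2$ on $[0,1]$. By induction, $Q\le\max(2,2C)$ on $[0,\infty)$. \qed

\subsection{The role of the geometry: Proof of Theorem \ref{thm:sharp}}
If $h$ has no zero, then $|h|$ is bounded below. Then \eqref{eq:tail} and monotonicity give $T\|u(t+T)\|^2\le C\|u(t)\|^2$. Taking $T=2C$ and iterating proves (i).

For (ii) and (iii), let $k\ge1$ be an integer and put
\[
z=\zeta(y)\cos(kx+k^5t),
\]
where $\zeta\in C_c^\infty(\Y)$ is real and normalized so that $\|z(t)\|=1$. Then $\cL z=k^{-1}\zeta''\sin(kx+k^5t)$. Let $u$ be the solution with $u_0=\epsilon z(0)$, where $0<\epsilon\le R$. We have $\|u(t)\|\le\epsilon$ for $t\ge0$, and
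\[
\frac d{dt}(u,z)=(u,\cL z)-(u,B^*Bz)+\tfrac12(u^2,\partial_xz).
\]
Therefore
\begin{equation}\label{eq:lower}
\frac{\|u(t)\|}{\|u_0\|}\ge1-Ct\Bigl(k^{-1}\|\zeta''\|_{L^2}+\|h^2\zeta\|_{L^2}+\epsilon k\|\zeta\|_{L^\infty}\Bigr).
\end{equation}

If $h$ has a zero, we concentrate $\zeta$ near it, then take $k$ large, and then take $\epsilon$ small. The bracket becomes arbitrarily small, which proves (ii).

If $h$ vanishes on an interval, we fix $\zeta$ supported there and take $\epsilon\le k^{-2}$. By \eqref{eq:lower}, there is $c_\zeta>0$ such that, at time $t=c_\zeta k$,
\[
\|u(t)\|\ge\tfrac12\|u_0\|=\tfrac12c_\zeta^s\,t^{-s}\|D_x^su_0\| .
\]
Letting $k\to\infty$ proves (iii). \qed

\section{Concluding remarks and perspectives}\label{sec:final}

\subsection{Decay rates}
When $h$ vanishes on an interval and $0<s\le1$, Theorems \ref{thm:stab} and \ref{thm:sharp} place the best rate between $t^{-s/2}$ and $t^{-s}$. For $s=1$ this is the same range as for linear damped waves \cite{AL}. We have not determined the exact exponent, and we have not proved faster decay for $s>1$.

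\subsection{Other signs, orders and regions}
The method leaves three questions open.

\medskip\noindent\textbf{(i) Stabilization for the KP-I sign.} Proposition \ref{prop:key} covers undamped solutions that are bounded in $\mathbf E$. The feedback $B^*B$ dissipates the mass, but it need not dissipate the energy. So we do not know this bound for the closed-loop equation. Proposition \ref{prop:high} also uses the KP-II sign.

\medskip\noindent\textbf{(ii) Third-order dispersion.} For the classical KP-II equation, the lower bound $K^4\uK$ for the resonance function becomes $K^2\uK$. This is too weak for Step 4 of Lemma \ref{lem:tri}. A proof along the same lines would need an additional cancellation.

\medskip\noindent\textbf{(iii) Bounded regions of the cylinder.} On $\T\times\R$, the periodicity of $h$ keeps the Carleman weight bounded. Unique continuation from a single bounded open set of the cylinder is not covered by our results.

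\end{document}
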